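# THE LIMITS OF ADAPTIVE ESTIMATION OF THE CHANGE POINT IN NONREGULAR FAMILIES

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_n$ be independent, with a continuous distribution function $F$ up to an unknown time $\nu\in[\varepsilon n,(1-\varepsilon)n]$ and with distribution function $\Lambda_n\circ F$ afterwards. Here $\Lambda_n$ is known and absolutely continuous, $F$ is unknown, and the Hellinger distance $h_n$ between the two laws satisfies $h_n\to0$, $nh_n^2\to\infty$. For regular families, Ritov (1990) showed that $\nu$ can be estimated as well as if the distributions were known. We replace regularity by uniform integrability of the squared normalized scores. Under truncated quadratic loss, such adaptation is then possible if and only if grouping the data into $o(nh_n)$ equiprobable cells loses asymptotically no information. We also prove a finite sample lower bound, which gives the minimax rate for periodic shift families of exact Hölder order $\alpha\in(1/2,1)$. In these families a shift $t_n\gg n^{-1/(2\alpha)}$ can be located when $F$ is known. When $F$ is unknown, the thresholds are $n^{-(1-\alpha/2)}$ for uniform consistency and $n^{-1/(1+\alpha)}$ for efficiency.

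*AMS subject classifications.* 62G05, 62G20.
*Key words and phrases.* Adaptation, change point, ranks, nonregular family, minimax bound.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent, with $X_i\sim F$ for $i\le\nu$ and $X_i\sim\Lambda_n\circ F$ for $i>\nu$. Here $F$ is a continuous distribution function, $\Lambda_n$ is a distribution function on $[0,1]$ with density $g_n$, and $\varepsilon n\le\nu\le(1-\varepsilon)n$ for a fixed $\varepsilon\in(0,1/2)$.

Any change from a continuous $F_0$ to $F_{\eta_n}\ll F_0$ has this form, with $\Lambda_n=F_{\eta_n}\circ F_0^{-1}$ [cf. Lehmann (1953)]. Varying $F$ amounts to observing the same family on another scale of measurement. Ritov (1990) constructed a rank estimator which is efficient for every regular family $\{F_\eta\}$. We ask how far beyond regular families such a result can go. We take $\Lambda_n$ as known and only $F$ as unknown, so our lower bounds also apply when the whole family is unknown.

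Let $h_n$ be the Hellinger distance between the two laws, and suppose that $h_n\to0$, $nh_n^2\to\infty$ and the squared normalized scores are uniformly integrable. The answer is then governed by the resolution $1/(nh_n)$ on the quantile scale. The information carried at much coarser resolution can be recovered in full from the ranks. The information carried at much finer resolution is lost to every estimator. This is not only a failure of uniformity: each estimator incurs the loss at some fixed $F$. Ordinary sample quantiles reach only the resolution $n^{-1/2}$, so the matching estimator needs a different construction.

Nonparametric change point estimators were studied by Carlstein (1988) and Dümbgen (1991). Madrid Padilla, Yu, Wang and Rinaldo (2019a, b) found nearly minimax rates over classes defined by the Kolmogorov distance or by the supremum distance between densities. Hore and Ramdas (2026) bound the error in terms of the signal to noise ratio of a learned score. These results do not determine whether a given family admits adaptation. The efficiency of ranks in regular models is classical [Hájek and Šidák (1967), Bickel and Ritov (1997), Hallin and Werker (2003)], and unattainable information bounds in other problems go back to Ritov and Bickel (1990). To our knowledge, the criterion and the rates below are new.

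Section 2 gives the assumptions and the limit experiment. Section 3 constructs the estimator, and Section 4 proves the matching lower bound and the criterion. Section 5 gives a finite sample bound which needs neither assumption of Section 2. Section 6 applies the results to periodic shift families, where an unknown scale can change the rate and even destroy consistency.

## 2. The limit experiment

We often drop the index $n$. The norm of $L_2(0,1)$ is $\|\cdot\|$, and $|\cdot|$ applied to a set is its Lebesgue measure or its cardinality. The letters $c,C$ denote positive constants not depending on $n$. Put $h=2\|g^{1/2}-1\|$ and $a=2(g^{1/2}-1)/h$. Then

$$g=1+ha+\tfrac14h^2a^2,\qquad \|a\|=1,\qquad \int a=-\tfrac14h,\qquad \int|g-1|\le h. \tag{1}$$

**ASSUMPTION 1.** $h_n\to0$ and $nh_n^2\to\infty$.

**ASSUMPTION 2.** The functions $a_n^2$ are uniformly integrable.

Divide $[0,1]$ into $k$ equal *cells*, and let $\Pi_k$ replace a function by its cell averages. The fraction of the information that survives grouping is

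$$e_n(k)=\|\Pi_ka_n\|^2 .$$

In a regular family with positive Fisher information, $\operatorname{sgn}(\eta_n)a_n$ converges in $L_2$. Assumption 2 then holds, and $e_n(k_n)\to1$ whenever $k_n\to\infty$.

The risk of a sequence of estimators at $F$ is

$$R(F)=\lim_{A\to\infty}\limsup_{n\to\infty}\max_\nu E_{F,\nu}\min\{A,\;h_n^4(\hat\nu_n-\nu)^2\}.$$

Let $B$ be a two-sided Brownian motion, and put

$$\xi=\frac{\int\tau e^{B(\tau)-|\tau|/2}\,d\tau}{\int e^{B(\tau)-|\tau|/2}\,d\tau},\qquad V=E\xi^2 .$$

Rubin and Song (1995) showed that $V=16\zeta(3)$. We only use $0<V<\infty$, and we read $V/0$ as $\infty$. The next lemma is standard [cf. Ibragimov and Has'minskii (1981)].

**LEMMA 1.** (i) *Let $\Delta_n\to0$ and $\sup|\ell_n|\to0$. Suppose that $\ell_n(X_i)$ has mean $\sim-\Delta_n^2/2$ before the change, mean $\sim\Delta_n^2/2$ after it, and variance $\sim\Delta_n^2$ in both cases. Let $j$ range over an interval containing $\nu$ whose ends are at distance $\gg\Delta_n^{-2}$ from $\nu$. If $\hat\nu$ is the mean of $j$ under the weights $\exp\{-\sum_{i\le j}\ell_n(X_i)\}$, then $\Delta_n^2(\hat\nu-\nu)\Rightarrow\xi$.*

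(ii) *Let $h_n\to0$. Let $p_n,q_n$ be known densities on $[0,1]$ tending uniformly to 1, with $\|q_n-p_n\|/h_n\to\sigma\ge0$. Observe $m=\lfloor Dh_n^{-2}\rfloor$ variables that change from $p_n$ to $q_n$ at a time $j$ uniform on $\{0,\dots,m\}$. The quadratic Bayes risk for $h_n^2j$ has a limit $b_D(\sigma)$, and $\liminf_{D\to\infty}b_D(\sigma)\ge V/\sigma^4$.*

**PROOF.** (i) Divide the weights by the weight at $\nu$ and put $\tau=\Delta_n^2(j-\nu)$. By Donsker's theorem for triangular arrays, their logarithm converges to $B(\tau)-|\tau|/2$ on bounded intervals. By the Hájek–Rényi inequality, it is below $-|\tau|/4$ for all $|\tau|\ge D$ with probability at least $1-C/D$. Let $n\to\infty$ and then $D\to\infty$.

(ii) Apply Donsker's theorem to $\log(q_n/p_n)$. If $j/m\to u$, the error of the posterior mean converges in law to the mean $\xi_{u,D}$ of the density proportional to $e^{\sigma B(\tau)-\sigma^2|\tau|/2}$ on $[-uD,(1-u)D]$. The errors are bounded, so $b_D(\sigma)=\int_0^1E\xi_{u,D}^2\,du$. For $\sigma>0$, use Fatou's lemma and Brownian scaling. Finally, $b_D(0)=D^2/12$. □

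Let $a^{(M)}$ be $a$ clipped to $[-M,M]$. Take $M\to\infty$ with $Mh\to0$, and put $\tilde a=a^{(M)}-\int a^{(M)}$. Assumption 2, (1) and a Taylor expansion give

$$\|\tilde a-a\|\to0,\qquad \|g^{1/2}-(1+h\tilde a)^{1/2}\|=o(h). \tag{2}$$

Under both assumptions, the least risk with $F$ known is therefore $V$. This follows from Lemma 1 with $\ell_n=h\,\tilde a\circ F-h^2/2$, $p_n=1$ and $q_n=1+h\tilde a$. We say that *adaptation is possible* if one sequence of estimators has $R(F)\le V$ for every continuous $F$.

## 3. Rank estimators

The law of the ranks does not depend on $F$, so in this section $F$ is uniform. Let $N=\lfloor\varepsilon n/3\rfloor$, and let $\mathbb F$ be the empirical distribution function of $X_1,\dots,X_N$. The cell of $u$ has index $J(u)=\lceil ku\rceil$. For a function $r$ on $[0,1]$, define

$$J_r(u)=1+\#\{1\le j<k:\ r(j/k)<\mathbb F(u)\},\qquad S_r=\{u:J_r(u)\ne J(u)\}.$$

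For nonrandom $r$, the index $J_r(X_i)$ is a function of the ranks. We regard $r$ as a guess of the unobservable path $\mathbb F$. The next lemma gives a short list containing a good guess. It is an elementary counterpart of the Brownian small ball estimate [cf. Kuelbs and Li (1993)].

**LEMMA 2.** *Let $\Delta\to0$, $n\Delta^2\to\infty$ and $k=o(n\Delta)$. There are nonrandom finite sets $\mathcal R=\mathcal R_n$ with $\log|\mathcal R|=o(n\Delta^2)$ and $\min_{r\in\mathcal R}|S_r|\to_p0$.*

**PROOF.** Choose integers $L\ge1$ and numbers $\omega\to\infty$ with $k^2/N=o(L)$ and $\omega L=o(n\Delta^2)$. Put $\delta=(NL)^{-1/2}$, so that $k\delta\to0$. Let $m_l=\lfloor\mathbb F(l/L)/\delta\rfloor$, and let $r^*$ be the nondecreasing polygon through the points $(l/L,\delta m_l)$, $0\le l\le L$.

An increment of $\mathbb F$ between adjacent knots has mean $1/L$ and variance at most $\delta^2$. With $\mu=\lfloor1/(L\delta)\rfloor$, it follows that $E|m_l-m_{l-1}-\mu|\le3$. Let $\mathcal R$ consist of the polygons given by all integer sequences with

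$$m_0=0,\qquad\sum_l|m_l-m_{l-1}-\mu|\le\omega L .$$

Then $P(r^*\notin\mathcal R)\le3/\omega$. Since $\sum_{i\in\mathbb Z}2^{-|i|}=3$, we have $|\mathcal R|\le2^{\omega L}3^L$.

At any point $v$, the difference between $\mathbb F$ and its linear interpolant has second moment at most $\delta^2$, as is seen by conditioning on the values at the knots. Hence $E|r^*(v)-\mathbb F(v)|\le2\delta=o(1/k)$.

Fix $\beta>0$, and let $u$ be at distance at least $\beta/k$ from the ends $v_-<v_+$ of its cell. By Chebyshev's inequality, both $\mathbb F(u)-\mathbb F(v_-)$ and $\mathbb F(v_+)-\mathbb F(u)$ exceed $\beta/(2k)$, except with probability at most $8k/(N\beta)\to0$. Thus $r^*(v_-)<\mathbb F(u)<r^*(v_+)$ with probability tending to 1, uniformly in such $u$. On that event $J_{r^*}(u)=J(u)$. Hence $E|S_{r^*}|\le2\beta+o(1)$. □

If $\phi$ takes the value $\phi_j$ on the $j$th cell, write $\phi^r(u)=\phi_{J_r(u)}$.

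**LEMMA 3.** *In the setting of Lemma 2, suppose that $|\phi|\le M$, where $M\ge1$ and*

$$M^4(1+\log|\mathcal R|)=o(n\Delta^2),\qquad M^2(h+\Delta)\to0. \tag{3}$$

*Suppose that some $r\in\mathcal R$, which may depend on $X_1,\dots,X_N$, satisfies*

$$\Delta^{-1}\int\phi^r(g-1)\to_p1,\qquad \int(\phi^r)^2-\Big(\int\phi^r\Big)^2\to_p1. \tag{4}$$

*Then there is a rank estimator with $\Delta^2(\hat\nu-\nu_n)\Rightarrow\xi$ for every sequence of change points $\nu_n$.*

**PROOF.** Let $\mathbb P_0$ and $\mathbb P_1$ denote averages over $X_{N+1},\dots,X_{2N}$ and over the last $N$ observations. Choose $\hat r\in\mathcal R$ to minimize

$$|\Delta^{-1}(\mathbb P_1\phi^r-\mathbb P_0\phi^r)-1|+|\mathbb P_0(\phi^r)^2-(\mathbb P_0\phi^r)^2-1| .$$

Condition on $X_1,\dots,X_N$. By Hoeffding's inequality, a union bound and (3), all these averages are within $o_p(\Delta)$ of their expectations, uniformly in $r$. Hence $\hat r$ also satisfies (4). Put

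$$\ell=\Delta(\phi^{\hat r}-\mathbb P_0\phi^{\hat r})-\Delta^2/2 .$$

By (1), the variances of $\phi^{\hat r}$ before and after the change differ by at most $3M^2h\to0$. Given the three training samples, $\ell$ therefore satisfies the conditions of Lemma 1(i) in probability. Apply that lemma with $2N\le j\le n-N$. The resulting estimator depends only on the ranks. □

**PROPOSITION 1.** *Let Assumptions 1 and 2 hold. If $k_n=o(nh_n)$ and $e_n(k_n)\to e>0$, there is a rank estimator, depending on $\Lambda_n$, with*

$$h_n^2(\hat\nu_n-\nu_n)\Rightarrow\xi/e$$

*for every sequence $\nu_n$. In particular, $R(F)=V/e^2$ for every $F$.*

**PROOF.** Take $\Delta=he^{1/2}$ and $\phi=e^{-1/2}\Pi_ka^{(M)}$. Let $r$ minimize $|S_r|$ over $\mathcal R$, and let $M\to\infty$ so slowly that (3) holds and $M^2|S_r|\to_p0$. Then $\|\phi^r-e^{-1/2}\Pi_ka\|\to_p0$. By (1),

$$\int\phi^r(g-1)=h\int\phi^ra+O(Mh^2)=\Delta(1+o_p(1)).$$

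Also $\int\phi^r\to_p0$ and $\|\phi^r\|\to_p1$. Thus (4) holds, and Lemma 3 applies. □

## 4. Unknown $F$

We now show that the number of cells in Proposition 1 cannot be increased. A statement holds for *generic* $F$ if it holds on a dense $G_\delta$ subset of the probability densities on the line, in the $L_1$ metric. This subset may depend on the estimator, but not on $n$.

**PROPOSITION 2.** *Let Assumptions 1 and 2 hold. If $k_n/(nh_n)\to\infty$ and $e=\liminf e_n(k_n)$, then every sequence of estimators has $R(F)\ge V/e^2$ for generic $F$.*

**PROPOSITION 3.** *Let Assumptions 1 and 2 hold. Adaptation is possible if and only if*

$$e_n(k_n)\to1\quad\text{for some sequence }k_n=o(nh_n). \tag{5}$$

*If (5) fails, there is $V'>V$ such that every sequence of estimators has $R(F)\ge V'$ for generic $F$.*

Both proofs use a prior with independent perturbations on many blocks, in the manner of Ritov and Bickel (1990). Fix $\gamma>0$. Put $L=\lceil nh^2\rceil$ and $\delta=\gamma h/L\sim\gamma/(nh)$. Divide $[0,1]$ into $L$ equal *blocks* $I_l$. For $z=(z_1,\dots,z_L)$ with $z_l\in[-1,1]^2$, define

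$$W_z(u)=u+\delta\,x(1-x)(z_{l1}+z_{l2}x),\qquad u=\frac{l-1+x}{L},\quad0\le x\le1 .$$

Its derivative $f_z$ satisfies $|f_z-1|\le2\gamma h$. For large $n$, therefore, $W_z$ is a distribution function that maps each block onto itself. When $F=W_z$, the density after the change is $g_z=f_z\cdot g\circ W_z$.

Let $s_l=L\int_{I_l}a^2$, so that $L^{-1}\sum s_l=1$. Since $g_z^{1/2}-1=\frac12hf_z^{1/2}a\circ W_z+(f_z^{1/2}-1)$,

$$n\int_{I_l}\{(f_z-1)^2+(g_z^{1/2}-1)^2\}\le C(1+s_l). \tag{6}$$

Constants in this section may depend on $\gamma$.

Let $Z$ have independent uniform coordinates. Given $Z$, let $Y$ be a pair of independent Poisson processes with intensities $nf_Z$ and $ng_Z$, and let $Y_l$ be its restriction to $I_l$. The pairs $(Z_l,Y_l)$ are independent. Define a seminorm $\mathcal N$ by

$$\mathcal N(\phi)^2=E\,\big\|E[\phi\circ W_Z\mid Y]\big\|^2 .$$

By Jensen's inequality, $\mathcal N(\phi)\le(1+O(h))\|\phi\|$. In the definition of $\tilde a$, require also that $M^4/L\to0$. Put $\sigma_n=\mathcal N(\tilde a)$.

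**LEMMA 4.** *Let Assumptions 1 and 2 hold, and let $\sigma=\liminf\sigma_n$. Every sequence of estimators has $R(F)\ge V/\sigma^4$ for generic $F$.*

**PROOF.** Work along a subsequence on which $\sigma_n\to\sigma$. Fix $D$ and let $m=\lfloor Dh^{-2}\rfloor=o(n)$. Take $F=W_Z$ and $\nu=\lfloor n/2\rfloor+j$, where $j$ is uniform on $\{0,\dots,m\}$ and independent of $Z$. Use the loss truncated at $A=D^2$. Projecting an estimator onto the range of $\nu$ does not increase this loss and makes the truncation inactive.

Call the $m$ observations following $\lfloor n/2\rfloor$ the window. With probability tending to 1, the other observations can be generated by sampling points of $Y$ without replacement. For a lower bound we may therefore replace them by $Y$. By (2), we may also replace $g_z$ in the window by

$$\tilde g_z=f_z(1+h\,\tilde a\circ W_z),$$

at a cost $o(1)$ in total variation.

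Put $p=E[f_Z\mid Y]$ and $q=E[\tilde g_Z\mid Y]$. Both are densities equal to $1+O(Mh)$ uniformly. Given $Y$ and $j$, let $\chi^2$ be the chi-square divergence of the law of the window from $p^{\otimes j}\otimes q^{\otimes(m-j)}$. If $Z,Z'$ are independent draws from the posterior, then $1+x\le e^x$ gives

$$1+\chi^2\le E\Big[\exp\Big\{j\int\frac{(f_Z-p)(f_{Z'}-p)}{p}+(m-j)\int\frac{(\tilde g_Z-q)(\tilde g_{Z'}-q)}{q}\Big\}\Bigm|Y\Big].$$

Split the integrals over the blocks. The exponent becomes a sum of $L$ conditionally independent centered terms, each bounded by $CDM^2/L$. Hoeffding's lemma gives $1+\chi^2\le\exp(CD^2M^4/L)\to1$.

Next,

$$\|q-p\|/h=\big\|E[\tilde a\circ W_Z\mid Y]\big\|+O(Mh).$$

The square of the norm on the right has mean $\sigma_n^2$. It is a sum of $L$ independent terms bounded by $CM^2/L$, so its variance tends to zero. Hence $\|q-p\|/h\to_p\sigma$. By Lemma 1(ii), applied given $Y$, the Bayes risk is at least $b_D(\sigma)-o(1)$.

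It remains to find a fixed $F$. Let $F^*$ be any distribution function with a density. Applying its quantile function to the data shows that the same bound holds for the prior $F=W_Z\circ F^*$. The densities in this prior are within $2\gamma h$ of that of $F^*$ in $L_1$. For positive integers $D$ and $i$, the set of densities such that

$$\max_\nu E_{F,\nu}\min\{D^2,h_n^4(\hat\nu_n-\nu)^2\}>b_D(\sigma)-1/i\quad\text{for some }n\ge i$$

is therefore dense. It is also open, because $f\mapsto f\cdot g_n\circ F$ is continuous in $L_1$, as follows by approximating $g_n$ in $L_1$ by continuous functions. By Baire's theorem, the intersection over $D$ and $i$ is a dense $G_\delta$. On it, $R(F)\ge b_D(\sigma)$ for every integer $D$. □

**PROOF OF PROPOSITION 2.** Take $\gamma=1$, so that $k\delta\to\infty$. By Lemma 4, it suffices to show that $\sigma_n^2\le e_n(k)+o(1)$. Fix $K$ and put $v=a^{(K)}-\Pi_ka^{(K)}$. The triangle inequality gives

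$$\sigma_n\le e_n(k)^{1/2}+\|a-a^{(K)}\|+\mathcal N(v)+o(1).$$

By Assumption 2, it is enough to prove that $\mathcal N(v)\to0$ for each fixed $K$.

Write $v_{l,z}(x)=v(W_z((l-1+x)/L))$ and $\Sigma_l(x,y)=E\,v_{l,Z}(x)v_{l,Z}(y)$. For $x\ne y$ in $(0,1)$, the vector

$$\big(x(1-x)(Z_{l1}+Z_{l2}x),\ y(1-y)(Z_{l1}+Z_{l2}y)\big)$$

has a density $\pi_{x,y}$ that depends on neither $n$ nor $l$. Extend $v$ by zero outside $[0,1]$. If $u,u'\in I_l$ correspond to $x,y$, then

$$\Sigma_l(x,y)=\iint v(u+\delta s)\,v(u'+\delta s')\,\pi_{x,y}(s,s')\,ds\,ds' .$$

Now $|v|\le2K$, and $v$ has zero integral on every cell. So the integral of $s\mapsto v(u+\delta s)$ over any interval is at most $4K/(k\delta)\to0$ in absolute value. Approximating $\pi_{x,y}$ in $L_1$ by step functions on rectangles, we obtain $\max_l|\Sigma_l(x,y)|\to0$. By dominated convergence,

$$\kappa_n:=\max_l\Big(\iint\Sigma_l^2\Big)^{1/2}\to0 .$$

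For every nonrandom $\phi$ we then have

$$E\langle v_{l,Z},\phi\rangle^2\le\kappa_n\|\phi\|^2. \tag{7}$$

Let $\bar v_l(y)=E[v_{l,Z}\mid Y_l=y]$, in a version bounded by $2K$. Then

$$\mathcal N(v)^2=L^{-1}\sum_lE\langle v_{l,Z},\bar v_l(Y_l)\rangle .$$

Thin the second process in $Y_l$ to the intensity $n\min(g_Z,9)$. Since $f_z\le2$, this alters $Y_l$ with probability at most $\epsilon_l=n\int_{I_l}g\,1\{g>4\}$. Moreover, $g\le h^2a^2$ on $\{g>4\}$, so

$$L^{-1}\sum_l\epsilon_l\le\int a^2\,1\{a>2/h\}\to0 .$$

The likelihood ratio of a Poisson process of intensity $nw$ to one of intensity $n$ has second moment $\exp\{n\int(w-1)^2\}$. Also $|\min(g_z,9)-1|\le4|g_z^{1/2}-1|$. By (6), the likelihood ratio of the thinned pair to a pair of homogeneous processes has second moment at most $e^{C(1+s_l)}$.

Under the homogeneous law the processes are independent of $Z$. The Cauchy–Schwarz inequality and (7) therefore give

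$$E\langle v_{l,Z},\bar v_l(Y_l)\rangle\le8K^2\epsilon_l+\min\{4K^2,\ 2K\kappa_n^{1/2}e^{C(1+s_l)}\}.$$

For any $s>0$, at most a fraction $1/s$ of the blocks have $s_l>s$. Hence the average of the right side tends to zero. □

**PROOF OF PROPOSITION 3.** Sufficiency follows from Proposition 1. Suppose that (5) fails. By a diagonal argument, there is $\theta>0$ such that $\liminf e_n(k)<1$ for $k=\lceil\theta nh\rceil$. Put $w=\tilde a-\Pi_k\tilde a$, and pass to a subsequence on which $\|w\|^2\ge2c_0>0$.

The functions $w^2$ are uniformly integrable, by Assumption 2 and Jensen's inequality. Choose $\beta\in(0,1/4)$ such that $\int_Sw^2\le c_0$ whenever $|S|\le4\beta$. Take $\gamma=4/(\beta\theta)$, so that $k\delta\to4/\beta$. We have

$$1-\sigma_n^2=\int_0^1E\operatorname{Var}\{\tilde a(W_Z(u))\mid Y\}\,du+o(1). \tag{8}$$

Let $P_z$ be the density of $Y_l$ given $Z_l=z$, with respect to a dominating measure, and let $\bar P$ be its prior average. Two independent posterior draws of $Z_l$ have joint density $\int P_zP_{z'}/\bar P$ relative to two prior draws. By the Cauchy–Schwarz inequality,

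$$\int\frac{P_zP_{z'}}{\bar P}\ge\Big(\int(P_zP_{z'})^{1/2}\Big)^2\ge e^{-C(1+s_l)}.$$

The last step uses (6) and the formula $\exp\{-\frac12\int(\lambda^{1/2}-\lambda'^{1/2})^2\}$ for the affinity of Poisson processes with intensities $\lambda,\lambda'$. A variance is half the mean squared difference of two independent draws. Thus, for $u\in I_l$,

$$E\operatorname{Var}\{\tilde a(W_Z(u))\mid Y\}\ge e^{-C(1+s_l)}\operatorname{Var}\tilde a(W_Z(u)). \tag{9}$$

Call a cell good if it lies in the part $\beta\le x\le1-\beta$ of a block with $s_l\le1/\beta$. Since $k/L\to\infty$, the other cells have total length at most $3\beta+o(1)$. So the integral of $w^2$ over the good cells is eventually at least $c_0$.

The density of $Z_{l1}+xZ_{l2}$ is at least $1/4$ on $[-1,1]$. Hence that of $W_Z(u)$ is at least $1/\delta$ within distance $\delta x(1-x)$ of $u$. If $u$ lies in a good cell $I$, this neighborhood contains $I$ for large $n$, and so

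$$\operatorname{Var}\tilde a(W_Z(u))\ge\delta^{-1}\int_Iw^2 .$$

Combining this with (8) and (9) gives

$$1-\sigma_n^2\ge\frac{c_0\,e^{-C(1+1/\beta)}}{k\delta}+o(1).$$

Thus $\liminf\sigma_n<1$, and Lemma 4 completes the proof. □

For an example, let $0<e<1$, let $m_n\ge2$ be integers, and take

$$g_n(u)=1+2^{1/2}\eta_n\{e^{1/2}\cos2\pi u+(1-e)^{1/2}\cos2\pi m_nu\},$$

where $0<\eta_n\to0$ and $n\eta_n^2\to\infty$. Adaptation is possible exactly when $m_n=o(n\eta_n)$. This covers the nonregular family with $m=\lceil1/\eta\rceil$, along all such sequences $\eta_n$. If $m_n/(n\eta_n)\to\infty$, Propositions 1 and 2 show that the least value of $\sup_FR(F)$ is exactly $V/e^2$.

## 5. A finite sample bound

When $e=0$, Proposition 2 shows that the rate $h_n^{-2}$ is lost but does not say what replaces it. The next bound does not involve $h_n$ and uses neither assumption.

**PROPOSITION 4.** *Let $1/2<\alpha\le1$ and $d>0$, and suppose that*

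$$\Big|\int_I(g-1)\Big|\le d\,|I|^\alpha\quad\text{for all intervals }I\subset[0,1].$$

*Put $T=\min\{n,(dn^{1-\alpha})^{-2/\alpha}\}$. For all $0\le\nu<\nu+m\le n$ and every test $\varphi$,*

$$\inf_F|E_{F,\nu+m}\varphi-E_{F,\nu}\varphi|\le C_\alpha(m/T)^{1/2}, \tag{10}$$

*where the infimum is over absolutely continuous $F$. Hence, if $m\le c_\alpha T$, every estimator errs by at least $m/2$ with probability at least $1/4$, for some $F$ and one of these two change points.*

**PROOF.** The last assertion follows by applying (10) to the test $1\{\hat\nu\ge\nu+m/2\}$. We prove (10) in four steps, with constants depending only on $\alpha$.

*Reduction to ranks.* We use Ramsey's theorem as in Moran, Snir and Manber (1985). For distinct positive integers $j_1,\dots,j_n$, average $\varphi$ over the cube $\prod_i[j_i,j_i+1)$. Color each set of $n$ integers by the $n!$ averages belonging to its orderings, rounded to accuracy $\rho$. Some infinite set of integers has all its $n$-subsets of one color, and this color defines a rank test.

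Let $F$ be uniform on the unit intervals attached to $k$ members of that set. Replacing $g$ by $\Pi_kg$ changes expectations by at most $n\int|g-\Pi_kg|$, and makes each observation uniform within its unit interval. As $k\to\infty$, this error tends to zero, and so does the probability that two observations share an interval. At both change points, the expectation of $\varphi$ is then within $\rho+o(1)$ of that of the rank test. Since $\rho$ is arbitrary, it suffices to bound the total variation distance between the two laws of the ranks.

*Reduction to two samples.* Consider the ranks of $i$ uniform observations and $j$ observations from $\Lambda$. Let $\mathcal K(i,j)$ be the Kullback–Leibler divergence of their law from the uniform law on permutations. It is nondecreasing in each argument. Summing increments along $i=n,n+m,\dots$, we find $i\ge n$ with

$$\mathcal K(i+m,i+m)-\mathcal K(i,i)\le\frac{2m}{n}\,\mathcal K(2n,2n). \tag{11}$$

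Place $m$ observations between $i$ uniform ones and $i$ from $\Lambda$. Define a reference law under which the outer $2i$ observations have their true relative order, while the middle ones are inserted into this order uniformly at random.

By the chain rule, the divergence from the reference law is $\mathcal K(i+m,i)-\mathcal K(i,i)$ if the middle observations are uniform. It is $\mathcal K(i,i+m)-\mathcal K(i,i)$ if they come from $\Lambda$. Both are bounded by (11). Discarding surplus outer observations gives our two rank laws. By Pinsker's inequality, their distance is at most $2\{m\mathcal K(2n,2n)/n\}^{1/2}$. It remains to prove that

$$\mathcal K(2n,2n)\le Cn/T. \tag{12}$$

*The rank likelihood.* Take $N=8n$ independent fair signs. Attach a uniform observation to each minus sign and an observation from $\Lambda$ to each plus sign. Let $H(u)=(u+\Lambda(u))/2$ and $\psi=\{(g-1)/(g+1)\}\circ H^{-1}$. Since $|H^{-1}I|\le2|I|$, we have $|\int_I\psi|\le d|I|^\alpha$ for all intervals $I$.

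Read the signs $y_1,\dots,y_N$ in increasing order of the observations. Their density relative to fair signs is $E\prod_i\{1+y_i\psi(U_{(i)})\}$, where the $U_{(i)}$ are uniform order statistics. By Parseval's identity, its second moment is

$$Q=\sum_{S\subset\{1,\dots,N\}}\Big(E\prod_{i\in S}\psi(U_{(i)})\Big)^2 .$$

Similar expansions are used for directed polymers [Alberts, Khanin and Quastel (2014)]. The divergence of the sign sequence from fair signs equals $E\mathcal K(N_-,N-N_-)$, where $N_-$ is the number of minus signs. It is at most $\log Q$. Since $P(2n\le N_-\le6n)\ge1/2$,

$$\mathcal K(2n,2n)\le2\log Q. \tag{13}$$

*The bound on $Q$.* Put $\beta=1-\alpha<1/2$. For $S=\{i_1<\dots<i_q\}$, set $i_0=0$ and $i_{q+1}=N+1$. Define the gaps $s_j=i_j-i_{j-1}$, and put $r_j=\min(s_j,s_{j+1})$.

Represent $U_{(i)}$ as $U(i)$, where $U(x)=G_x/G_{N+1}$ and $G$ is a standard gamma process. The intervals $[i_j-r_j/2,\,i_j+r_j/2]$ have disjoint interiors. Condition on $U$ at all their endpoints, and let $\lambda_j$ be its increment over the $j$th interval. Then

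$$U(i_j)=U(i_j-r_j/2)+\lambda_j\Theta_j,$$

where the $\Theta_j$ are independent $\operatorname{Beta}(r_j/2,r_j/2)$ variables.

Let $p$ be the $\operatorname{Beta}(r/2,r/2)$ density. Each level set $\{p>y\}$ consists of at most two intervals. Writing $p=\int_0^\infty1\{p>y\}\,dy$, we obtain

$$|E\psi(x+\lambda\Theta)|\le2d\lambda^{-\beta}\int_0^\infty|\{p>y\}|^\alpha\,dy\le Cd\,\lambda^{-\beta}r^{\beta/2}.$$

For $r\ge2$, the last step follows from Hölder's inequality and $\max p\le r^{1/2}$. For $r=1$, it follows from $|\{p>y\}|\le\min(1,y^{-2})$ and $\alpha>1/2$.

The $\lambda_j$ are coordinates of a Dirichlet vector, so

$$E\prod_j\lambda_j^{-\beta}=\frac{\Gamma(N+1)}{\Gamma(N+1-q\beta)}\prod_j\frac{\Gamma(r_j-\beta)}{\Gamma(r_j)}\le\prod_jC(N/r_j)^\beta .$$

Here we used $\Gamma(x)/\Gamma(x-y)\le x^y$ for $0\le y<x$. Therefore

$$\Big(E\prod_{i\in S}\psi(U_{(i)})\Big)^2\le(Cd^2N^{2\beta})^q\prod_{j=1}^qr_j^{-\beta}. \tag{14}$$

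Let $0<\tau\le N$ and $\omega(s)=\max\{1,(\tau/s)^{2\beta}\}$. Then $r_j^{-\beta}\le\tau^{-\beta}\{\omega(s_j)\omega(s_{j+1})\}^{1/2}$. So the product in (14) is at most $\tau^{-q\beta}\prod_{j=1}^{q+1}\omega(s_j)$.

A largest gap is at least $N/(q+1)$, so its factor $\omega$ is at most $q+1$. Its index, together with the other $q$ gaps, determines $S$, and those gaps have sum at most $N$. Since $2\beta<1$,

$$\sum_{s\ge1}\omega(s)e^{-s/\tau}\le\int_0^\infty\omega(s)e^{-s/\tau}\,ds\le C\tau .$$

Summing (14) over $S$ now gives

$$Q\le e^{N/\tau}\sum_{q\ge0}(q+1)^2\,(Cd^2N^{2\beta}\tau^\alpha)^q .$$

By the definition of $T$, we have $d^2n^{2\beta}T^\alpha\le1$. Take $\tau=cT$, with $c$ so small that the quantity raised to the power $q$ is at most $1/2$. Then $Q\le12e^{N/\tau}$, and (13) gives (12). □

## 6. Shift families

Let $0<\alpha<1$. Let $f$ be a positive function of period 1 with $\int_0^1f=1$. Suppose that $f$ has *exact Hölder order* $\alpha$, in the sense that

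$$\sup_x|f(x-t)-f(x)|\le Ct^\alpha,\qquad\|f(\cdot-t)-f\|\ge ct^\alpha \tag{15}$$

for all small $t>0$. The Weierstrass density $1+c\sum_{j\ge0}2^{-\alpha j}\cos(2^{j+1}\pi x)$, with $c$ small, is an example.

Let $F_t$ have density $f(x-t)$ on $[0,1]$, and take $\Lambda_n=F_{t_n}\circ F_0^{-1}$. Thus $f$ and $t_n$ are known, but the observations have passed through an unknown increasing transformation.

**PROPOSITION 5.** *Suppose that (15) holds, $0<t_n\to0$ and $nt_n^{2\alpha}\to\infty$. Then $h_n\asymp t_n^\alpha$, and Assumptions 1 and 2 hold.*

(i) *Adaptation is possible if and only if $nt_n^{1+\alpha}\to\infty$. If $nt_n^{1+\alpha}\to0$, every sequence of estimators has $R(F)=\infty$ for generic $F$.*

(ii) *Let $\alpha>1/2$ and $nt_n^{1+\alpha}=O(1)$. The minimax error is of order*

$$T_n=\min\{n,\ n^2(nt_n)^{-2/\alpha}\},$$

*in the following sense. For some $c>0$ and all large $n$, every estimator satisfies $\sup_{F,\nu}P(|\hat\nu-\nu|\ge cT_n)\ge1/4$. If $m_n/T_n\to\infty$, some rank estimator satisfies $\sup_{F,\nu}P(|\hat\nu-\nu|\ge m_n)\to0$. In particular, $\nu/n$ has a uniformly consistent estimator if and only if $n^{1-\alpha/2}t_n\to\infty$.*

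**PROOF.** We have $g(F_0(x))=f(x-t)/f(x)$, and both $F_0$ and its inverse are Lipschitz. By (15), $h\asymp t^\alpha$ and $a$ is bounded uniformly in $n$. This gives both assumptions. For $I=[F_0(x),F_0(y)]$,

$$\int_I(g-1)=\int_0^t\{f(x-s)-f(y-s)\}\,ds,\qquad\text{so}\qquad\Big|\int_I(g-1)\Big|\le Ct|I|^\alpha. \tag{16}$$

Hence $|\Pi_k(g-1)|\le Ctk^{1-\alpha}$. Hölder continuity also gives $|g-\Pi_kg|\le Ck^{-\alpha}$. Since $a=(g-1)/h+O(h)$, it follows that $e_n(k)\to0$ if $kt\to0$, and $e_n(k)\to1$ if $kt\to\infty$. The same holds along subsequences. Part (i) now follows from Propositions 2 and 3.

In (ii), the hypothesis implies $T_n\to\infty$, and the lower bound is Proposition 4 with $d=Ct$.

For the upper bound, indices with $m_n>n$ are trivial. We may thus assume that $m_n\le n$, and hence $T_n=o(n)$. Let $k=\lfloor(nt)^{1/\alpha}/\omega\rfloor$, where $\omega\to\infty$ slowly. Then $k\to\infty$ and $kt\to0$. We claim that

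$$\Delta:=\|\Pi_k(g-1)\|\asymp tk^{1-\alpha}. \tag{17}$$

Only the lower bound needs proof. Let $x_j=F_0^{-1}(j/k)$ and $v_k=\sum_j|f(x_j)-f(x_{j-1})|$. The periodic polygon interpolating $f$ at the $x_j$ is uniformly within $Ck^{-\alpha}$ of $f$, and its variation over a period is $v_k$. For small $s$, (15) therefore gives

$$cs^\alpha\le\int_0^1|f(x-s)-f(x)|\,dx\le Ck^{-\alpha}+sv_k .$$

Taking $s$ to be a large constant multiple of $1/k$, we get $v_k\ge ck^{1-\alpha}$. By the identity in (16),

$$\Delta\ge\int|\Pi_k(g-1)|\ge tv_k-Ckt^{1+\alpha}\ge tk^{1-\alpha}\{c-C(kt)^\alpha\}.$$

This proves (17).

It follows that $\Delta^{-2}\asymp T_n\omega^{2(1-\alpha)}$ and $k/(n\Delta)\asymp\omega^{-\alpha}\to0$. Let $\omega$ grow so slowly that $m_n\Delta^2\to\infty$. Then $n\Delta^2\to\infty$, so Lemma 2 applies.

The function $\phi=\Pi_k(g-1)/\Delta$ is bounded uniformly in $n$, so (3) holds. It has mean 0 and norm 1, and $\int\phi(g-1)=\Delta$. Let $r$ minimize $|S_r|$ over $\mathcal R$. Both $J_r$ and $J$ are monotone, so $S_r$ is a union of at most $2k$ intervals on each of which $\phi^r-\phi$ is constant. By (16) and Hölder's inequality,

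$$\Big|\int(\phi^r-\phi)(g-1)\Big|\le Ct(2k)^{1-\alpha}|S_r|^\alpha=o_p(\Delta).$$

Also $\|\phi^r-\phi\|\to_p0$. Thus (4) holds, and Lemma 3 gives $\hat\nu-\nu=O_p(\Delta^{-2})=o_p(m_n)$, uniformly in $F$ and $\nu$. □

For $1/2<\alpha<1$ there are thus three distinct thresholds for the shift,

$$n^{-1/(2\alpha)}\ \ll\ n^{-(1-\alpha/2)}\ \ll\ n^{-1/(1+\alpha)} .$$

Above the first, the change can be located when $F$ is known. The second and third are the thresholds for uniform consistency and for efficiency when $F$ is unknown. At $\alpha=1$ all three expressions equal $n^{-1/2}$, which is the single threshold of the regular case.

We have not determined the minimax rate for $\alpha\le1/2$. Nor do Propositions 1–3 cover scores that concentrate on sets of vanishing probability, such as those produced by an isolated cusp.
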